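# Worst-Case Complexity of Block Coordinate Descent for Nondifferentiable Functions That Are Convex in Pairs of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the cyclic block coordinate descent method, with exact minimization, needs in the worst case to reduce the proximal gradient residual to $\epsilon$. The objective is the sum of a function with Lipschitz gradient and a separable convex function. It has a bounded level set and a fixed number $N\ge3$ of blocks, whose dimensions are unrestricted. If the objective is convex in every pair of blocks, the worst-case number is $\Theta(\epsilon^{-p_N})$, where $p_N=N/2+1$ for even $N$ and $p_N=(N+1)/2+2/(N+1)$ for odd $N$. If it is convex in every pair among the first $N-1$ blocks, the number is $\Theta(\epsilon^{-N}/\log(1/\epsilon))$. If it is only strictly convex in each block, no uniform bound exists for small $\epsilon$. The functions giving the lower bounds satisfy the hypotheses of Tseng's convergence theorem and have unique block minimizers. For a jointly convex objective, in contrast, $O(\epsilon^{-6})$ iterations suffice for each $N$.

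**Key Words.** Block coordinate descent, nondifferentiable minimization, iteration complexity, lower bounds, pairwise convexity, relative entropy.

## 1. Introduction

Consider the minimization of

$$f(x_1,\dots,x_N)=f_0(x_1,\dots,x_N)+\sum_{k=1}^N f_k(x_k),\qquad x_k\in\Re^{n_k},\tag{1}$$

where $f_0$ is smooth and $f_1,\dots,f_N$ may be nondifferentiable and extended-valued. The block coordinate descent (BCD) method minimizes $f$ exactly over $x_1,\dots,x_N$ in turn. Powell (Ref. 1) showed that, with three blocks, the method can fail to approach any stationary point. Zadeh (Ref. 2) and Grippo and Sciandrone (Ref. 3) excluded this behavior for smooth pseudoconvex problems with compact level sets.

Tseng (Ref. 4, Theorem 4.1) found that much less is needed. Suppose that $f$ is continuous on a compact level set and that $f_0$ is differentiable. Then, all cluster points are stationary if $f$ is pseudoconvex in each *pair* of blocks. For the iterates produced by block $N-1$, it is enough to have pseudoconvexity in the pairs among the first $N-1$ blocks, or uniqueness of the minimizer in blocks $2,\dots,N-1$. His proof uses compactness and gives no iteration bound. We ask which bounds can be added to it.

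The bounds that we know of use other assumptions or modify the method. When $f_0,\dots,f_N$ are all convex, the objective gap after $r$ cycles is $O(1/r)$; see Beck (Ref. 5) for $N=2$ and Hong, Wang, Razaviyayn, and Luo (Ref. 6) for general $N$. Lower bounds for convex problems are given in Refs. 7–8. For nonconvex $f_0$, one usually assumes uniform strong convexity in each block or adds a proximal term (Refs. 3, 9). The standard sufficient decrease argument then yields an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. A diminishing trust region gives the same order up to logarithms (Ref. 10).

We show that the unmodified method is much slower under the hypotheses of Ref. 4, even when pseudoconvexity is strengthened to convexity. Let $N\ge 3$ and

$$a=\lfloor N/2\rfloor,\qquad b=N-1-a,\qquad p_N=2+ab/(b+1).\tag{2}$$

Thus, $p_N=5/2,\ 3,\ 10/3,\ 4,\ 17/4$ for $N=3,\dots,7$. Assume that $\nabla f_0$ is Lipschitz, that $f_1,\dots,f_N$ are convex, and that the level set is bounded. Over all block dimensions, the worst-case complexity is $\Theta(\epsilon^{-p_N})$ under convexity in all pairs. It is $\Theta(\epsilon^{-N}/\log(1/\epsilon))$ under convexity in the pairs among the first $N-1$ blocks, and it is infinite under strict convexity in single blocks (see Theorem 3.1). Joint convexity keeps the exponent at most 6 (see Proposition 4.2). Hence, the passage from joint to pairwise convexity preserves convergence but makes the exponent grow linearly with $N$. Our lower bounds apply also to the larger pseudoconvex classes. Our upper bounds are proved for convex pairs only.

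The main examples are built from the function $\xi\log(\xi/(t_1\cdots t_J))$, which is convex in every pair of its variables. For $J=1$, this is the relative entropy term of the Arimoto–Blahut algorithm (Ref. 4, Example 6.2). We first construct a closed path along which every block is nearly minimized, in the spirit of Ref. 1. We then perturb the function so that the exact method follows this path for a long time. Fitting a function to a prescribed trajectory is a familiar technique (Refs. 11–12). So are interpolation by a maximum of affine functions (Ref. 13) and the use of high dimension in lower bounds (Ref. 14).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla_k$ is the gradient in block $k$, and $f'(x;d)$ is the directional derivative. A vector in $\Re^{n_k}$ is identified with its extension by zeros. Convexity in a set of blocks means convexity for every fixed value of the other blocks. Unless stated otherwise, the constants in $O$, $\Omega$, $\Theta$ depend on $N$ only.

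## 2. Block Coordinate Descent Method

For an integer $r$, let $s(r)\in\{1,\dots,N\}$ be congruent to $r$ modulo $N$.

**BCD Method.** Start from $x^0\in\operatorname{dom}f$. At iteration $r\ge1$, let $k=s(r)$, keep the blocks other than $k$, and take

$$x_k^r\in\arg\min_{x_k}f(x_1^{r-1},\dots,x_{k-1}^{r-1},x_k,x_{k+1}^{r-1},\dots,x_N^{r-1}).\tag{3}$$

We make two standing assumptions.

(A1) $f_0$ is finite everywhere and $\nabla f_0$ is 1-Lipschitz. The functions $f_1,\dots,f_N$ are proper, lower semicontinuous (lsc), and convex.

(A2) The set $X^0=\{x:f(x)\le f(x^0)\}$ has diameter at most 1, and $f(x^0)-\inf f\le1$.

The value 1 is a normalization. If the Lipschitz constant, the diameter, and the initial gap are at most $\Lambda$, with $\Lambda\ge1$, then $x\mapsto\Lambda^{-3}f(\Lambda x)$ satisfies A1–A2. This rescaling divides the iterates by $\Lambda$. Under A1–A2, the set $X^0$ is compact, so the iterates exist and remain in $X^0$.

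## 3. Approximate Stationary Points of $f$

We measure stationarity by the proximal gradient residual $G=(G_1,\dots,G_N)$, where

$$G_k(x)=x_k-\arg\min_u\{f_k(u)+\langle\nabla_kf_0(x),u-x_k\rangle+\tfrac12\|u-x_k\|^2\}.\tag{4}$$

It vanishes exactly at the stationary points of $f$.

**Lemma 3.1.** Assume A1, and let $x\in\operatorname{dom}f$.

(a) If $\gamma=\|G_k(x)\|>0$ and $v=-G_k(x)/\gamma$, then
$$\langle\nabla_kf_0(x),v\rangle+[f_k(x_k+hv)-f_k(x_k)]/h\le-\gamma,\qquad 0<h\le\gamma.$$

(b) The point $x^+=x-G(x)$ lies in $\operatorname{dom}f$, and $f'(x^+;d)\ge-2\|G(x)\|\|d\|$ for all $d$.

**Proof.** By (4), $G_k(x)-\nabla_kf_0(x)\in\partial f_k(x_k^+)$. The subgradient inequality at $x_k$ gives (a) for $h=\gamma$. Convexity of $f_k$ extends it to smaller $h$. The same inclusion gives $f'(x^+;d)\ge\langle\nabla f_0(x^+)-\nabla f_0(x)+G(x),d\rangle$, which implies (b). □

The following assumptions correspond to the three parts of Ref. 4, Theorem 4.1.

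(B1) $f$ is convex in $(x_i,x_k)$ for all $i,k\in\{1,\dots,N\}$.

(B2) $f$ is convex in $(x_i,x_k)$ for all $i,k\in\{1,\dots,N-1\}$.

(B3) $f$ is strictly convex in each block.

For $j=1,2,3$, let $T_j(\epsilon)$ be the supremum of $\inf\{r:\|G(x^r)\|\le\epsilon\}$. The supremum is over all block dimensions, all $(f,x^0)$ satisfying A1, A2, and B$j$, and all sequences satisfying (3).

**Theorem 3.1.** Fix $N\ge3$. For all sufficiently small $\epsilon>0$, the following statements hold:

(a) $T_1(\epsilon)=\Theta(\epsilon^{-p_N})$.

(b) $T_2(\epsilon)=\Theta(\epsilon^{-N}/\log(1/\epsilon))$.

(c) $T_3(\epsilon)=\infty$.

The lower bounds remain true if $f$ is also required to be continuous on a compact effective domain and strongly convex in each block, with a modulus that may depend on $f$.

The upper bounds are proved in Section 4 and the lower bounds in Sections 5–6. By the last sentence of the theorem, the slow examples satisfy all the hypotheses of the corresponding part of Ref. 4, Theorem 4.1. Their iterates are uniquely determined, so no rule for breaking ties can help. Returning the best iterate cannot help either, since $T_j$ takes every iterate into account.

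## 4. Complexity Analysis: I

In this section, A1–A2 are in force. Fix a block $k$, a point $x_k\in\operatorname{dom}f_k$, and $v\in\Re^{n_k}$ with $\|v\|\le1$. Put

$$\Psi(h)=[f_k(x_k+hv)-f_k(x_k)]/h,\qquad\alpha(z)=\langle\nabla_kf_0(z),v\rangle.$$

We use only values $h>0$ for which $\Psi(h)$ is finite. By A1, $\alpha$ is 1-Lipschitz, and every $z\in\operatorname{dom}f$ with $z_k=x_k$ satisfies

$$\big|[f(z+hv)-f(z)]/h-\alpha(z)-\Psi(h)\big|\le h/2.\tag{5}$$

The next lemma bounds the change in $\alpha$ caused by moving other blocks in terms of an increment of $\Psi$.

**Lemma 4.1.** Let $z,z'\in\operatorname{dom}f$ have $k$th block $x_k$. Suppose that $f$ is convex on the segment joining $z$ and $z'+hv$. For $\theta\in(0,1]$, put

$$z_\theta=(1-\theta)z+\theta z',\qquad E=(1-\theta)f(z)+\theta f(z')-f(z_\theta).$$

Then,

$$\alpha(z_\theta)-\alpha(z')\le\Psi(h)-\Psi(\theta h)+h+E/(\theta h).\tag{6}$$

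**Proof.** Convexity gives
$$f(z_\theta+\theta hv)-f(z_\theta)\le E+\theta[f(z'+hv)-f(z')].$$
Divide by $\theta h$ and apply (5) to both sides. □

Now fix $r\ge1$, and let

$$k=s(r),\qquad z^i=x^{r+i},\qquad\delta=f(z^0)-f(z^N).$$

The points $z^0,\dots,z^{N-1}$ share their $k$th block. For $1\le i\le N-1$, we call the move from $z^{i-1}$ to $z^i$ step $i$. We say that this step is *linked* if $f$ is convex in the pair of blocks $k$, $s(r+i)$.

**Proposition 4.1.** Let $l,m\ge0$ be integers with $l+m=N-1$, and let $\eta\in(0,1]$. Then, $\|G_k(z^l)\|=O(\eta)$ in each of the following cases:

(a) Steps $1,\dots,l$ are linked and $\delta\le\eta^{l+2}$.

(b) Steps $l+1,\dots,N-1$ are linked and $\delta\le\eta^{m+2}$.

(c) All steps are linked, $l,m\ge1$, and $\delta\le\eta^{2+lm/(m+1)}$.

(d) Steps $1,\dots,l$ are linked, $l\ge1$, $\eta=4^{-\nu}$ for an integer $\nu\ge1$, and $\delta\le\nu\eta^{l+2}$.

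**Proof.** We may assume that $\gamma=\|G_k(z^l)\|>\eta$. Take $x_k=z^0_k$ and $v=-G_k(z^l)/\gamma$. For $0<h\le\eta$, put $P(h)=\Psi(\eta)-\Psi(h)$.

Lemma 3.1(a) gives $\alpha(z^l)+\Psi(\eta)\le-\gamma$. By (3), we have $f(z^0+hv)\ge f(z^0)$ and $f(z^{N-1}+hv)\ge f(z^{N-1})-\delta$. Hence, (5) yields

$$\gamma+P(h)\le\alpha(z^0)-\alpha(z^l)+h,\tag{7}$$

$$\gamma+P(h)\le\alpha(z^{N-1})-\alpha(z^l)+h+\delta/h.\tag{8}$$

Let $w_i(t)=z^{i-1}+t(z^i-z^{i-1})$ for $t\in[0,1]$. By A2, $\alpha(w_i(t))$ is 1-Lipschitz in $t$. Suppose that step $i$ is linked. Then, $f(w_i(t))$ is convex and minimal at $t=1$, so it is nonincreasing. Lemma 4.1 applies to any two points of this segment, with $E\le\delta$. If $z=z^i$, then $f(z_\theta)\ge f(z)$, and we have the better bound $E\le\theta\delta$.

(a) For $1\le i\le l$, apply (6) with $z=z^{i-1}$, $z'=z^i$, $\theta=\eta$, and $h=\eta^{l-i+1}$. Since $\delta/(\eta h)\le\eta$ and $\|z_\theta-z\|\le\eta$, we obtain

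$$\alpha(z^{i-1})-\alpha(z^i)\le P(\eta^{l-i+2})-P(\eta^{l-i+1})+3\eta.\tag{9}$$

Sum over $i$ and use (7) with $h=\eta^{l+1}$. This gives $\gamma\le(3l+1)\eta$.

(b) For $1\le j\le m$, apply (6) with $z=z^{l+j}$, $z'=z^{l+j-1}$, $\theta=\eta$, and $h=\eta^j$. Summing as in (a) gives
$$\alpha(z^{N-1})-\alpha(z^l)\le P(\eta^{m+1})+3m\eta.$$
Now use (8) with $h=\eta^{m+1}$.

(c) Put

$$\rho=\eta^{1/(m+1)},\qquad h_*=\eta\rho^{lm},\qquad A=P(h_*),\qquad B=P(\eta h_*)-P(h_*).$$

Then, $\delta\le\eta h_*$. For $i>l$, apply (6) with $z=z^i$, $z'=z^{i-1}$, $\theta=\eta$, $h=h_*$, and $E\le\theta\delta$. This gives $\alpha(z^i)-\alpha(z^{i-1})\le B+3\eta$. By (8) with $h=h_*$,

$$\gamma+A\le mB+O(\eta).\tag{10}$$

Since $A$ is the sum of the increments $P(\rho h)-P(h)$ over $h=\eta\rho^j$, $0\le j<lm$, one of these increments is at most $A/(lm)$. Fix the corresponding $h$, and note that $\rho h\ge h_*$. For $i\le l$ and $j=0,\dots,m$, apply (6) with $z=z^{i-1}$, $z'=w_i(\rho^j)$, and $\theta=\rho$. We obtain

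$$\alpha(w_i(\rho^{j+1}))-\alpha(w_i(\rho^j))\le A/(lm)+2\eta.$$

Sum over $j$ and $i$, using $\|w_i(\rho^{m+1})-z^{i-1}\|\le\eta$. By (7) with $h=\eta h_*$,

$$\gamma+A+B\le(m+1)A/m+O(\eta).\tag{11}$$

Thus, $\gamma\le A/m-B+O(\eta)$, and (10) shows that $\gamma=O(\eta)$.

(d) Since $\nu\eta\le1$, the estimate (9) still holds for $i\ge2$. It suffices to prove it for $i=1$, with $O(\eta)$ in place of $3\eta$.

Write $w=w_1$. The $\nu$ intervals $[t,2t]$, with $t=2^j\eta$ and $0\le j<\nu$, do not overlap. Hence, one of them satisfies

$$f(w(t))-f(w(2t))\le\eta^{l+2},\qquad\eta\le t\le2^{-\nu}=\sqrt\eta.$$

First, apply (6) with $z=w(0)$, $z'=w(2t)$, $\theta=\eta/t$, and $h=\eta^l$. Here, $E/(\theta h)\le\nu t\eta\le\eta$, so

$$\alpha(w(2\eta))-\alpha(w(2t))\le P(\eta^{l+1}/t)-P(\eta^l)+2\eta.$$

Next, apply (6) with $z=w(t)$, $z'=w(1)$, $\theta=t$, and $h=\eta^{l+1}/t$. Here, $z_\theta=w(2t-t^2)$, and monotonicity gives $E\le f(w(t))-f(w(2t))$. Thus,

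$$\alpha(w(2t-t^2))-\alpha(w(1))\le P(\eta^{l+1})-P(\eta^{l+1}/t)+2\eta.$$

Add these two inequalities, and use $t^2\le\eta$ and the Lipschitz property of $\alpha$. This gives (9) for $i=1$, with $7\eta$ in place of $3\eta$. □

**Proof of the Upper Bounds in Theorem 3.1.** Let $\delta_0\in(0,1]$. By A2, some $r=2Nj-1$ with $1\le j\le\lceil1/\delta_0\rceil$ satisfies $f(x^{r-N})-f(x^{r+N})\le\delta_0$. For each block $k$, let $r-l$ be the last iteration not exceeding $r$ at which $k$ is updated. We apply Proposition 4.1 with $z^l=x^r$.

Under B1, take $\delta_0=\eta^{p_N}$. If $l=a$, case (c) applies. Otherwise, $\min\{l,m\}\le a-1\le p_N-2$, so case (a) or (b) applies.

Under B2, take $\eta=4^{-\nu}$ and $\delta_0=\nu\eta^N\le\eta^{N-1}$. Block $N$ has $m=0$, so case (b) applies. Blocks $2,\dots,N-1$ have $l\le N-3$, so case (a) applies. Block 1 has $l=N-2$, so case (d) applies.

In both situations, $\|G(x^r)\|=O(\eta)$ and $r=O(1/\delta_0)$. It remains to choose $\eta=\Theta(\epsilon)$ with a small enough constant. □

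Two stronger forms of convexity give exponents that do not depend on $N$.

**Proposition 4.2.** Assume A1–A2, and let $\epsilon\in(0,1)$.

(a) If $f_0$ itself is convex in every pair of blocks on the whole space, then $\|G(x^r)\|\le\epsilon$ for some $r=O(\epsilon^{-2})$.

(b) If $f$ is convex, then $\|G(x^r)\|\le\epsilon$ for some $r=O(\epsilon^{-6})$.

**Proof.** Let $\delta\in(0,1]$. Among the first $\lceil1/\delta\rceil$ cycles, choose one in which $f$ decreases by at most $\delta$. Denote its iterates by $z^0,\dots,z^N$, so that $z^i$ results from updating block $i$.

(a) A convex function $\psi$ with 1-Lipschitz gradient on the whole space satisfies (Ref. 15, Theorem 2.1.5)
$$\psi(u)-\psi(u')-\langle\nabla\psi(u'),u-u'\rangle\ge\tfrac12\|\nabla\psi(u)-\nabla\psi(u')\|^2.$$
Apply this to $f_0$ in the blocks $k,i$, and use $-\nabla_if_0(z^i)\in\partial f_i(z_i^i)$. We obtain $\|\nabla_kf_0(z^{i-1})-\nabla_kf_0(z^i)\|^2\le2\delta$. We have $G_k(z^k)=0$, and for fixed $x_k$ the residual $G_k$ is a nonexpansive function of $\nabla_kf_0$. Hence, $\|G_k(z^N)\|\le N\sqrt{2\delta}$.

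(b) Write $\delta=\eta^6$ and $\beta=\eta^2$. Fix $1\le i<j\le N$. Define $\Psi$ and $\alpha$ for block $j$, with $x_j=z_j^{j-1}$ and $v=z^j-z^{j-1}$. For $h\in(0,1]$, we have $-\delta\le f(z^{j-1}+hv)-f(z^{j-1})\le0$. Thus, (5) gives

$$\Psi(\beta)-\Psi(\beta^2)\le2\beta,\qquad\alpha(z^{j-1})+\Psi(\beta)\ge-2\beta.$$

For $i<q<j$, apply (6) with $z=z^q$, $z'=z^{q-1}$, and $\theta=h=\beta$. This gives $\alpha(z^q)-\alpha(z^{q-1})\le5\beta$. Therefore, $\alpha(z^i)+\Psi(\beta)\ge-O(\beta)$. Multiply by $\beta$, sum over $j>i$, and use A1 to obtain

$$f(z^i+\beta(z^N-z^i))\ge f(z^i)-O(\beta^2).$$

Since $\eta\ge\beta$, convexity implies that $f(z^i+\eta(z^N-z^i))\ge f(z^i)-O(\eta^3)$.

Suppose that $\gamma=\|G_i(z^N)\|>\eta$. Redefine $\Psi$ and $\alpha$ for block $i$, with $x_i=z^i_i$ and $v=-G_i(z^N)/\gamma$. Apply (6) with $z=z^i$, $z'=z^N$, and $\theta=h=\eta$. Then, $E=O(\eta^3)$, and Lemma 3.1(a) gives

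$$\alpha(z^i)+\Psi(\eta^2)\le\alpha(z^N)+\Psi(\eta)+O(\eta)\le-\gamma+O(\eta).$$

The left-hand side is at least $-\eta^2$, by (3) and (5). Hence, $\gamma=O(\eta)$. □

Part (a) adapts the argument used for convex $f_0$ in Ref. 6. The inequality on which it rests can fail for functions that are convex only on a subset (Ref. 16). We do not claim that the exponent 6 in part (b) is sharp.

## 5. Complexity Analysis: II

We now show that a path of approximate block minimizers can be turned into a long run of the exact method. Let $0<\delta\le\kappa^2$ and $C\ge1$. Let $g=g_0+\sum_kg_k$ have the form (1). Let $\{y^r\}_{r\ge0}\subseteq\operatorname{dom}g$ be a path such that $y^r$ and $y^{r-1}$ differ only in block $s(r)$. We assume the following.

(C1) $\nabla g_0$ is $C$-Lipschitz, and $g_1,\dots,g_N$ are proper, lsc, and convex. The function $g$ is convex in each block and has at most $1/\delta$ variables. Its domain is closed, and on this domain $g$ is continuous with $|g(y)|\le C(1+\|y\|^2)$. Also, $\|y^r\|_1\le C$ for all $r$.

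(C2) For each $r\ge1$ and $k=s(r)$, there is $q^r\in\nabla_kg_0(y^r)+\partial g_k(y_k^r)$ with $\|q^r\|_\infty\le C\delta$.

(C3) For each $r\ge0$, there is a coordinate unit vector $d$, or the negative of one, such that $g'(y;d)\le-\kappa/2$ for all $y\in\operatorname{dom}g$ with $\|y-y^r\|\le\kappa/8$.

**Proposition 5.1.** There is a constant $C'$, depending only on $N\ge3$ and $C$, with the following property. If C1–C3 hold and $\kappa\le1/C'$, then some $(f,x^0)$ satisfies A1–A2 and

$$\|G(x^r)\|>\kappa/C',\qquad0\le r\le1/\delta.$$

Moreover, $f$ is continuous on its compact effective domain. It is strongly convex in each block, and in each pair of blocks in which $g$ is convex.

**Proof.** In this proof, constants may depend also on $C$. We append to each block $y_k$ a vector $c_k$. These vectors record the iteration number, which allows a separable term to cancel $q^r$ at iteration $r$.

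Put $M=\lfloor1/\delta\rfloor$ and $\mu=32C^2\delta$. For small $\kappa$, we have $M\ge N$. Define $\theta\in(0,1)$ by $\theta^{10N}=1-1/(8N)$. The matrix $[\theta^{|i-j|}]$ is positive definite, so there are vectors $e_{1-N},\dots,e_M$ with

$$\langle e_i,e_j\rangle=\mu\theta^{|i-j|}.$$

Let $\pi_r=\sum_{i=1-N}^re_i$. Then, $\|\pi_r\|^2\le2M\mu(1+\theta)/(1-\theta)=O(1)$. Fix $R=O(1)$ with $R\ge1+\max\{C,\max_r\|\pi_r\|\}$.

For $0\le r\le M$, let $c^r$ be the vector whose block $s(i)$ equals $\pi_i$ for $r-N<i\le r$. Put $\bar x^r=(y^r,c^r)$. With $c_{N+1}=c_1$, define

$$Q(c)=\tfrac12\sum_{k=1}^N\|c_k-c_{k+1}\|^2-\tfrac14\sum_{k=1}^N\|c_k\|^2.$$

Since $N\ge3$, the Hessian of $Q$ in any two blocks has diagonal blocks $(3/2)I$ and off-diagonal blocks $-I$ or $0$. Hence, $Q$ is strongly convex in every pair. For $1\le r\le M$ and $k=s(r)$, we have

$$\nabla_kQ(c^r)=v_r-\pi_r/2,\qquad v_r=e_r+\sum_{i=r-N+2}^re_i.$$

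Note that $v_r$ is a sum of $N$ terms. Put $u^r=q^r+\delta y_k^r$, so that $\|u^r\|_\infty\le2C\delta$. Define the affine function

$$\ell_r(y_k,c_k)=\tfrac14\|\pi_r\|^2-N\mu r+\langle\pi_r/2-v_r,c_k-\pi_r\rangle-\langle u^r,y_k-y_k^r\rangle.$$

Let $V_k=\max\{\ell_r:1\le r\le M,\ s(r)=k\}$ on the set $\{\|y_k\|\le R,\ \|c_k\|\le R\}$, and let $V_k=\infty$ elsewhere. Finally, put

$$F(y,c)=g(y)+(\delta/2)\|y\|^2+Q(c)+\sum_{k=1}^NV_k(y_k,c_k).\tag{12}$$

This function has the form (1), with blocks $(y_k,c_k)$. It has the continuity and convexity properties claimed for $f$.

We claim that each $\ell_{r'}$ attains the maximum defining $V_k$ at $\bar x_k^{r'}$, where $k=s(r')$. Let $s(r)=k$ and $j=r'-r\ne0$. Direct calculation gives

$$\ell_{r'}(\bar x_k^{r'})-\ell_r(\bar x_k^{r'})=W+\langle u^r,y_k^{r'}-y_k^r\rangle,\tag{13}$$

where

$$W=\tfrac14\|\pi_{r'}-\pi_r\|^2+\langle v_r,\pi_{r'}-\pi_r\rangle-N\mu j.$$

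The inner product in (13) is at least $-4C^2\delta=-\mu/8$. Thus, it suffices to show that $W\ge\mu/8$. All inner products of the $e_i$ lie in $[0,\mu]$, and $\|\pi_{r'}-\pi_r\|^2\ge\mu|j|$. There are three cases.

- If $j<0$, then $\langle v_r,\pi_{r'}-\pi_r\rangle\ge N\mu j$, so $W\ge\mu/4$.
- If $0<j\le9N$, then $\langle v_r,\pi_{r'}-\pi_r\rangle\ge N\mu j\theta^{10N}\ge N\mu j-\mu j/8$, so $W\ge\mu j/8$.
- If $j>9N$, then each index in $(r,r']$ is within distance $9N$ of at least $9N$ such indices. Hence, $\|\pi_{r'}-\pi_r\|^2\ge9N\mu j\theta^{9N}\ge8N\mu j$, so $W\ge N\mu j$.

This proves the claim.

It follows that $(-u^r,\pi_r/2-v_r)\in\partial V_k(\bar x_k^r)$ for $k=s(r)$. By (12) and C2, zero is then a subgradient of $F$ in block $k$ at $\bar x^r$. Since $F$ is strongly convex in that block, the BCD method started at $\bar x^0$ generates exactly $\bar x^1,\dots,\bar x^M$.

Let $x\in\operatorname{dom}F$ be within distance $\kappa/8$ of $\bar x^r$. The constraints involving $R$ are inactive at $x$. For small $\kappa$, the direction $d$ of C3 therefore satisfies

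$$F'(x;(d,0))\le-\kappa/2+R\delta+2C\delta\le-\kappa/4.\tag{14}$$

The gradient of the smooth part of $F$ is $O(1)$-Lipschitz, and $\operatorname{dom}F$ has diameter $O(1)$. By C1, we have $\|u^r\|=O(1)$. Since also $\mu M=O(1)$, it follows that $|F|=O(1)$ on $\operatorname{dom}F$. Hence, $f(x)=\Lambda^{-3}F(\Lambda x)$ satisfies A1–A2 for some $1\le\Lambda=O(1)$, and its iterates are $x^r=\bar x^r/\Lambda$ for $r\le M$.

Suppose that $\|G(x^r)\|\le\kappa/(10\Lambda^2)$ for some $r\le M$, and let $x^+=x^r-G(x^r)$. Then, (14) applies at $\Lambda x^+$ and gives $f'(x^+;(d,0))\le-\kappa/(4\Lambda^2)$. This contradicts Lemma 3.1(b). □

The proof works also with $\theta=1$, scalars $e_i=\sqrt\mu$, and $M=\lfloor\delta^{-1/2}\rfloor$, because then $\|\pi_r\|^2\le4M^2\mu=O(1)$. Thus, one additional variable per block gives the conclusion for $r\le\delta^{-1/2}$.

## 6. Examples

We give three examples satisfying C1–C3, with $C$ depending only on $N$. Throughout, $\kappa=2^{-K}$ and $K$ is a sufficiently large integer. Each $g$ is a sum of *cells*, that is, functions of disjoint groups of variables. Consequently, the Lipschitz constant of $\nabla g_0$ does not grow with the number of cells.

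Two of the examples use the function

$$\phi(\xi,t_1,\dots,t_J)=\kappa\xi[\log(\xi/\kappa)-1]-\kappa\xi\sum_{j=1}^J\log t_j,\tag{15}$$

defined on $[0,\kappa]\times[\kappa,1]^J$ and equal to $\infty$ elsewhere. Here, $J\le N-1$ and $0\log0=0$. Since $\xi\log(\xi/t)$ and $-\log t$ are convex, $\phi$ is convex in every pair of its variables. On its domain, $\phi$ is continuous and $|\phi|=O(K\kappa^2)$. For $\xi>0$, formula (15) has the partial derivatives

$$\partial_\xi\phi=\kappa\log\frac{\xi}{\kappa t_1\cdots t_J},\qquad\partial_{t_j}\phi=-\frac{\kappa\xi}{t_j}.\tag{16}$$

We assign the first term of (15) and the bounds on the variables to the separable part. Each term $-\kappa\xi\log t$ belongs to the smooth part and must be extended to $\Re^2$. Let

$$S(\xi,t)=t^2+\operatorname{dist}\big((\xi,t),[0,\kappa]\times[\kappa,1]\big)^2,$$

and use the extension $-(\kappa\xi/2)\log S$. The gradient of $S$ is 4-Lipschitz, and each of $\kappa$, $|\xi|$, $\|\nabla S\|$ is at most $3\sqrt S$. Therefore, the extension has a locally Lipschitz gradient, and almost everywhere its Hessian has norm at most

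$$\kappa\|\nabla S\|/S+(\kappa|\xi|/2)\big(4/S+\|\nabla S\|^2/S^2\big)=O(1).$$

Its gradient is thus $O(1)$-Lipschitz, uniformly in $\kappa$.

In C2, we always take $q^r$ to be the vector of partial derivatives of the defining formulas. This is admissible at the bounds too, since zero belongs to every normal cone.

To verify C3, we call a cell *exposed* when $\xi\le\kappa^2$ and all $t_j=1$. Within distance $\kappa/8$ of such a point, we have $\xi\le\kappa/4$ and $t_1\cdots t_J\ge1/2$. Hence,

$$\partial_\xi\phi\le-\kappa\log2<-\kappa/2,\tag{17}$$

where the derivative is $-\infty$ if $\xi=0$.

**Example 6.1. Convexity in All Pairs.** With $a,b$ given by (2), put

$$\tau=\kappa^{a/(b+1)},\qquad\delta=\kappa^{p_N}=\kappa^2\tau^b=\kappa^{a+2}/\tau.$$

Note that $\kappa\le\tau\le\sqrt\kappa$. The cell is

$$\phi(\xi,t_1,\dots,t_{N-1})+\tfrac12\sum_{j=a+1}^{N-1}\max\{t_j-w_j,0\}^2,\qquad w_j\in\Re.$$

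Its path repeats rounds $n=0,\dots,K$ periodically. A round has $N$ iterations. The first sets $\xi$ and all $w_j$, and the others set $t_1,\dots,t_{N-1}$ in this order. The assigned values are as follows.

| Round | $\xi$ | $w_j$ | $t_j,\ j\le a$ | $t_j,\ j>a$ |
|---|---|---|---|---|
| $n=0$ | $\kappa^{a+1}$ | $1$ | $1$ | $\tau$ |
| $0<n<K$ | $\xi_n$ | $\tau_{n-1}$ | $2^{-n}$ | $\tau_n$ |
| $n=K$ | $\xi_K$ | $1$ | $\kappa$ | $1$ |

Here, $\tau_0=\tau$, and the positive numbers $\xi_n,\tau_n$ are defined for $n\ge1$ by

$$\xi_n=\kappa\,2^{-a(n-1)}\tau_{n-1}^b,\qquad\tau_n-\tau_{n-1}=\kappa\xi_n/\tau_n.\tag{18}$$

In round 0, the first $a$ variables $t_j$ create a descent direction for $\xi$. The other $b$ variables almost remove it before $\xi$ is updated again. The later rounds reset the cell gradually, while the $w_j$ keep these $b$ variables from moving back too early.

We claim that $\tau\le\tau_n\le2\tau$ and

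$$\kappa\xi_n\le2^{b+1-n}\delta,\qquad n\ge1.\tag{19}$$

Suppose that $\tau_0,\dots,\tau_{n-1}\in[\tau,2\tau]$. Then, (18) gives (19) up to index $n$, and

$$0\le\tau_n-\tau\le2^{b+1}\delta/\tau\le2^{b+1}\kappa^2\le\tau.$$

The claim follows by induction. In particular, the path lies in the domain of the cell.

We now check C2 for each variable just after it is set.

- The value assigned to $\xi$ is $\kappa$ times the current product of the $t_j$. By (16), the derivative in $\xi$ is zero.
- The value assigned to $w_j$ is at least the current $t_j$, so the derivative in $w_j$ is zero.
- For $j\le a$, the derivative in $t_j$ has magnitude $\kappa^{a+2}\le\delta$ in round 0. In later rounds, its magnitude is $2^n\kappa\xi_n\le2^{b+1}\delta$.
- For $j>a$, the derivative in $t_j$ is $-\kappa^{a+2}/\tau=-\delta$ in round 0. By (18), it is zero in rounds $0<n<K$. In round $K$, its magnitude is $\kappa\xi_K=O(\delta)$.

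Let $g$ be the sum of $N(K+1)$ such cells. Cell $i$ begins round 0 at all integers congruent to $i$ modulo $N(K+1)$. Accordingly, its variables $\xi,w_j$ lie in block $s(i)$, and its variable $t_j$ lies in block $s(i+j)$. The arguments of each copy of $\phi$ lie in distinct blocks, and the squared terms are convex. Hence, $g$ is convex in every pair of blocks.

After every iteration, one cell has just set $t_a$ in round 0. That cell is exposed, so (17) gives C3.

At any time, for each variable of the cell, each row of the table supplies the current value in exactly $N$ cells. Summing the table gives $\|y^r\|_1=O(1+K\tau)=O(1)$. There are $O(K)$ variables, and $|g(y)|=O(K^2\kappa^2+\|y\|^2)$ on $\operatorname{dom}g$. Thus, C1 holds.

**Example 6.2. Convexity in Single Blocks.** This example uses the cycling mechanism of Ref. 1. For a block $k$, consider the cell

$$\xi(t-t'),\qquad(\xi,t,t')\in\Re^3,$$

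with $\xi,t,t'$ in the distinct blocks $k$, $s(k+1)$, $s(k-1)$, respectively. Along the path, $\xi=0$ and $t,t'\in\{0,1\}$. Each update of $t$ replaces it by $1-t$, and each update of $t'$ copies $t$.

We have $t=t'$ whenever $\xi$ is updated, so all the derivatives in C2 vanish. After the updates of blocks $s(k+1),\dots,s(k+N-2)$, we have $|t-t'|=1$. At these iterates, C3 holds in one of the two directions of $\xi$.

Let $g$ be the sum of these cells over $k=1,\dots,N$. It is affine in each block. For fixed small $\kappa$, it satisfies C1–C3 for *every* $\delta\in(0,\kappa^2]$.

**Example 6.3. Convexity in the Pairs among $N-1$ Blocks.** Put

$$\delta=\kappa^N\log(1/\kappa),\qquad\lambda=N\log(1/\kappa).$$

We use the cell

$$\phi(\xi,t_1,\dots,t_{N-2})+\lambda\kappa\xi w,\qquad w\in[0,1],$$

with $w$ in block $N$. Since $\lambda\kappa=O(1)$, the added term has an $O(1)$-Lipschitz gradient. The derivative of the cell in $\xi$ vanishes at $\xi=\kappa^{1+Nw}t_1\cdots t_{N-2}$.

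There are two types of cells, and each has a period of two cycles. We write $t\leftarrow1$ or $t\leftarrow\kappa$ when all the $t_j$ receive that value in turn.

In the first type, $\xi$ lies in block 1 and the $t_j$ lie in blocks $2,\dots,N-1$. The assignments are

$$\xi\leftarrow\kappa^{N-1},\quad t\leftarrow1,\quad w\leftarrow1;\qquad\xi\leftarrow\kappa^{N+1},\quad t\leftarrow\kappa,\quad w\leftarrow0.$$

In the second type, the $t_j$ lie in blocks $1,\dots,N-2$ and $\xi$ lies in block $N-1$. The assignments are

$$t\leftarrow\kappa,\quad\xi\leftarrow\kappa^{N-1},\quad w\leftarrow1;\qquad t\leftarrow1,\quad\xi\leftarrow\kappa^{N+1},\quad w\leftarrow0.$$

In both types, the derivative in $\xi$ is zero just after $\xi$ is set. The derivative in $t_j$ is $-\kappa^N$ after $t_j\leftarrow1$, and it is $-\kappa^{N+1}$ after $t_j\leftarrow\kappa$. The derivative in $w$ is $\lambda\kappa\xi\in[0,N\delta]$. Hence, C2 holds.

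A cell of the first type is exposed, with $w=0$, after block $N-1$ of its first cycle. A cell of the second type is exposed, with $w=0$, after block $N$ of its second cycle. Within distance $\kappa/8$ of these points, the added term increases the derivative (17) by at most $\lambda\kappa^2/8$. The derivative therefore remains below $-\kappa/2$.

Let $g$ consist of two cells of each type, shifted by one cycle, together with the cell of Example 6.2 for $k=N$. The last cell gives C3 after blocks $1,\dots,N-2$, and the others give it after blocks $N-1$ and $N$. Each block has at most five variables, and C1 holds. Finally, $g$ is convex in every pair among the first $N-1$ blocks, because every bilinear term has one factor in block $N$.

**Proof of the Lower Bounds in Theorem 3.1.** In each example, the constant $C'$ of Proposition 5.1 depends only on $N$. For small $\epsilon$, choose $\kappa=2^{-K}$ with $C'\epsilon\le\kappa<2C'\epsilon$. The proposition yields a problem with $\|G(x^r)\|>\epsilon$ for all $r\le1/\delta$, and with the stated continuity and strong convexity properties.

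For Example 6.1, this problem satisfies B1 and $1/\delta=\Omega(\epsilon^{-p_N})$. For Example 6.3, it satisfies B2 and $1/\delta=\Omega(\epsilon^{-N}/\log(1/\epsilon))$. For Example 6.2, it satisfies B3 and $1/\delta$ is arbitrarily large. □

High dimension is used only to obtain the exact exponents. By the remark following Proposition 5.1, blocks of dimension $O(\log(1/\epsilon))$ already force $\Omega(\epsilon^{-p_N/2})$ iterations under B1. Under B2, blocks of dimension at most six force $\Omega(\epsilon^{-N/2}/\sqrt{\log(1/\epsilon)})$ iterations. We do not know the exact order in fixed dimension, for jointly convex $f$, or for pseudoconvex pairs.
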